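# Recycling Bootstrap Draws in Conformal Resampling Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Kuchibhotla builds a region of bootstrap probability at least $1-\alpha$ as the union of $B'$ independent conformal sets of level $\alpha'<\alpha$, each using $B$ bootstrap draws. For any conformal procedure that is valid under exchangeability, we show that $B+k$ draws in total give failure probability at most $(\alpha'/\alpha)\{(1-\alpha)/(1-\alpha')\}^k$. The simulation cost becomes additive, and the square-root term in the earlier theorem disappears. As the failure probability tends to zero, the resulting $k$ is asymptotically optimal among unions of runs on subsamples, in the worst case over procedures, $B$ and the dimension.

## 1 Deficiency of Independent Bootstrap Runs

Let $\widehat\theta\in\mathbb R^p$ be an estimator computed from data $Z_1,\dots,Z_n$, and let $P^*$ be the conditional law of the bootstrap statistic $\sqrt n(\widehat\theta^*-\widehat\theta)$. A *draw* is an independent observation from $P^*$, and costs one evaluation of the estimator. We call $P^*(A)$ the *content* of a set $A$. All probabilities below are conditional on the data. The aim is to use few draws to find a region $\widehat R$ with

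$$\mathbb P\big(P^*(\widehat R)\ge 1-\alpha\big)\ge 1-\delta. \tag{1}$$

Kuchibhotla (n.d., Theorem 1) runs a conformal procedure $B'$ times, on $B$ new draws each time. If every run has expected content at least $1-\alpha'$, the union satisfies (1) whenever

$$\alpha'+\sqrt{\frac{2\alpha'\log(1/\delta)}{B'}}+\frac{\log(1/\delta)}{B'}\le\alpha. \tag{2}$$

The cost is $BB'$ draws. That paper derives the bound on expected content from validity under exchangeability. We will use this stronger property directly.

A *conformal procedure of size $B$ and level $\alpha'$* maps a sample $s\in(\mathbb R^p)^B$ and a seed $u\in[0,1]$ to a set $R(s,u)$, with $\mathbb 1\{x\in R(s,u)\}$ jointly measurable, such that

$$a(w):=\mathbb P\big(w_{\pi(B+1)}\notin R(w_{\pi(1:B)},U)\big)\le\alpha'\quad\text{for all }w\in(\mathbb R^p)^{B+1}. \tag{3}$$

Here $\pi$ is a uniform permutation and $U$ is an independent uniform seed. Condition (3) is equivalent to coverage at least $1-\alpha'$ for every exchangeable sequence. Split and full conformal prediction satisfy it. So does the jackknife+, with $\alpha'$ equal to twice its nominal level (Barber et al., 2021).

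For $0<\alpha'<\alpha<1$, condition (2) is easy to sharpen. By Markov's inequality and independence, the union has content below $1-\alpha$ with probability at most

$$(\alpha'/\alpha)^{B'}. \tag{4}$$

No better bound holds for all $B$. Take $P^*$ uniform on $[0,1]$ and $\beta\in(\alpha,1)$. With probability $\alpha'/\beta$, output the half-line up to the $\lfloor\beta(B+1)\rfloor$-th largest draw, and otherwise output $\mathbb R$. This procedure satisfies (3), and the failure probability tends to $(\alpha'/\beta)^{B'}$ as $B\to\infty$. Thus independent runs need about $B\log(1/\delta)/\log(\alpha/\alpha')$ draws in the worst case, however they are analysed.

Some procedures need only one run. For a fixed score, and hence for split conformal prediction, (1) follows from the theory of tolerance regions, with slack $\alpha-\alpha'$ of order $B^{-1/2}$ (Wilks, 1941; Vovk, 2012). Stable algorithms are treated by Liang and Barber (2023). In general, however, one run of full conformal prediction or the jackknife+ can have content near zero with probability near its nominal level (Bian and Barber, 2023). Hall (1986) and Paul and Kuchibhotla (2026) allow fixed $B$ for real-valued statistics, but they average the coverage over the draws.

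The closest general method is online-to-batch conversion (Littlestone, 1989), which runs a procedure on prefixes of one sample of size $N$. For symmetric procedures that have level $\alpha'$ at every sample size, the main theorem of Aden-Ali et al. (2023) bounds the average miscoverage by $4.82\{\alpha'+\log(2/\delta)/N\}$ with probability $1-\delta$. The leading constant can be reduced to one by combining the independence of online conformal errors (Vovk, 2002) with a martingale inequality (Cesa-Bianchi et al., 2004). This brings back a square-root term.

**A Motivating Example.** Take $\alpha=0.05$, $\alpha'=0.04$, $\delta=0.01$, and a full conformal procedure that learns the shape of a hyper-rectangle from $B=2000$ draws. Condition (2) asks for $4559$ runs, or more than nine million draws. Even (4) asks for $42{,}000$ draws. *Can one have (1) for every conformal procedure at little more than the cost of a single run?*

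## 2 A Solution based on Recycling

We keep a working sample of $B$ draws and feed it $k$ further draws, one at a time. A point is thrown away only when the set computed from the retained points covers it. Start from a sample $S_0$ of $B$ draws and a seed $U_0$, and write $R_t=R(S_t,U_t)$. For $t=1,\dots,k$:

1. Generate a new draw $T_t$. If $T_t\in R_{t-1}$, discard it and set $(S_t,U_t)=(S_{t-1},U_{t-1})$.
2. Otherwise record a *miss*. Shuffle the $B+1$ points $(S_{t-1},T_t)$ uniformly and run the procedure on the first $B$ with a new seed. Repeat until the output contains the remaining point. Discard that point, and let $(S_t,U_t)$ be the successful sample and seed.

By (3), each attempt in Step 2 succeeds with probability at least $1-\alpha'$. Updating only after mistakes is a familiar device in online learning (Littlestone, 1989). The gain here comes from the choice of the discarded point. Put

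$$\rho=\frac{1-\alpha}{1-\alpha'},\qquad \gamma=\log\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)}.$$

**Theorem 1.** *Let $0<\alpha'<\alpha<1$, $\delta\in(0,1)$ and $k\ge1$. The following hold for every $B$, $p$, $P^*$ and every procedure satisfying (3).*

*(a) The union $\widehat R=\bigcup_{t=1}^kR_t$ satisfies*

$$\mathbb P\big(P^*(\widehat R)<1-\alpha\big)\le\mathbb P\Big(\max_{1\le t\le k}P^*(R_t)<1-\alpha\Big)\le\frac{\alpha'}{\alpha}\rho^k. \tag{5}$$

*(b) We have $\mathbb E\prod_{t=1}^k\{(1-\alpha')/P^*(R_t)\}\le1$. Let $V_j$ be the set of points lying in more than $j$ of $R_1,\dots,R_k$, counted with repetition. With probability at least $1-\delta$,*

$$1-P^*(V_j)\le\frac{k\alpha'+\log(1/\delta)}{k-j}\quad\text{for all }0\le j<k. \tag{6}$$

*(c) Fix an integer $m\ge1$, and stop after the step with the $m$-th miss or after step $k$, whichever comes first. The union up to that step has content below $1-\alpha$ with probability at most $(\alpha'/\alpha)(\rho^k+e^{-\gamma m})$. The expected number of calls to the procedure is at most $1+m/(1-\alpha')$.*

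*Proof.* This is proved in Appendix A. □

Taking $k=B'$ and $j=0$ in (6), we obtain (1) under the condition

$$\alpha'+\frac{\log(1/\delta)}{B'}\le\alpha,$$

from $B+B'$ draws. This is (2) without its square-root term.

The smaller voting sets considered by Kuchibhotla (n.d.) improve in the same way. For $j=K\log(1/\delta)$, (6) gives (1) for $V_j$ once $\alpha'+(K+1)\log(1/\delta)/k\le\alpha$. The passage from an average to a vote is the usual Markov argument; see Gasparin and Ramdas (2024).

The saving in draws costs few additional calls. For $\delta<\alpha'/\alpha$, choose the smallest $k$ and $m$ that make each of the two terms of the bound in (c) at most $\delta/2$. The difference $(1-\alpha')\gamma-\log(\alpha/\alpha')$ is a Kullback–Leibler divergence between Bernoulli laws, so it is nonnegative. The expected number of calls is therefore at most

$$\frac{\log(2/\delta)}{\log(\alpha/\alpha')}+\frac1{1-\alpha'},$$

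which is close to the number of independent runs required by (4).

Condition (3) cannot be weakened to a bound on expected content. Let $P^*$ be uniform on $[0,1]$ and $\beta\in(\alpha,1)$. Output $[0,1-\beta]$ if all $B$ inputs are below $(\alpha'/\beta)^{1/B}$, and $\mathbb R$ otherwise. The expected content is $1-\alpha'$. Yet with probability $(\alpha'/\beta)^{1+k/B}$, every subsample of $B+k$ draws returns $[0,1-\beta]$.

## 3 Optimality of Recycling

A *subsample* will mean $B$ of the $B+k$ available draws, taken without repetition. The next result limits every rule that combines runs on subsamples by union or vote, even a rule that knows $P^*$ and tries all subsamples.

**Theorem 2.** *Fix $0<\alpha'<\alpha<1$ and $k\ge0$. For all sufficiently large $B$, there are a dimension $p$ and a deterministic, symmetric procedure satisfying (3), with hyper-rectangles as outputs, that has the following property under $P^*=N(0,I_p)$. With probability greater than*

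$$\frac{\rho^{k+1}}{4\{\alpha/\alpha'+(k+1)(1-\rho)\}}, \tag{7}$$

*a single hyper-rectangle of content below $1-\alpha$ contains the outputs on all subsamples.*

*Proof.* The construction is in Appendix B. □

Let $k^*$ be the least $k$ such that some union of runs on subsamples achieves (1) for every $B$, $p$, $P^*$ and every procedure satisfying (3). If $\Lambda:=\log\{\alpha'/(\alpha\delta)\}>0$, then

$$\frac{\Lambda-\log(4\Lambda+12)}{\log(1/\rho)}-1\;\le\;k^*\;\le\;\left\lceil\frac{\Lambda}{\log(1/\rho)}\right\rceil. \tag{8}$$

The upper bound follows from (5). It implies $(k^*+1)(1-\rho)\le\Lambda+2$, so (7) gives $\delta>(\alpha'/\alpha)\rho^{k^*+1}/(4\Lambda+12)$, which is the lower bound. Hence $k^*\sim\log(1/\delta)/\log(1/\rho)$ as $\delta\to0$, and recycling attains the optimal constant. We do not determine the second-order term.

Recycling favours points that are hard to cover, so $R_t$ need not have the law of an ordinary run. To preserve that law, one can use *blind replacement*. Start with $B+1$ draws. At each step, shuffle them and run the procedure on the first $B$ with a new seed. Before the next step, replace the remaining point by a new draw. Then $k$ runs use $B+k$ draws, and each is computed from $B$ independent draws. The next theorem shows that this still gives an additive cost, and that subsamples chosen without looking at the draws cannot match Theorem 1 unless they are very numerous.

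**Theorem 3.** *Fix $0<\alpha'<\alpha<1$, $\delta\in(0,1)$ and integers $k,m\ge1$.*

*(a) For every $P^*$ and every procedure satisfying (3), the outputs $R_1,\dots,R_k$ of blind replacement satisfy, with probability at least $1-\delta$,*

$$\frac1k\sum_{t=1}^k\{1-P^*(R_t)\}\le\Big(\sqrt{\alpha'}+\sqrt{\log(1/\delta)/k}\Big)^2.$$

*(b) For all sufficiently large $B$, there are a dimension $p$ and a deterministic, symmetric procedure satisfying (3) that has the following property under $P^*=N(0,I_p)$. For any $m$ subsamples whose indices are chosen independently of the draws, the union of the outputs has content below $1-\alpha$ with probability greater than*

$$\tfrac13\exp\big(-\gamma-\gamma\sqrt{2k\log m}-k\gamma^2/4\big).$$

*Proof.* Both parts are proved in Appendix C. □

With $k=2B'$, part (a) gives (1) under the original condition (2), from $B+2B'$ draws.

Now fix $\alpha$ and $\delta<1/3$, and let $\alpha'\uparrow\alpha$, so that $\gamma\asymp\alpha-\alpha'$. By part (b), a blind choice of $m$ subsamples that works for all $B$ and all procedures needs $k\log(2m)\gtrsim(\alpha-\alpha')^{-2}$. Recycling needs only $k\lesssim(\alpha-\alpha')^{-1}$. Both lower bounds are worst-case statements, and their constructions use a dimension exponential in $B$.

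## 4 A Concrete Application of Recycling

Consider simultaneous inference for the mean of $Z_1,\dots,Z_n\in\mathbb R^p$. Let $P^*$ be the law of $n^{1/2}\operatorname{diag}(\widehat\Sigma)^{-1/2}(\bar Z^*-\bar Z)$, where $\widehat\Sigma$ is the sample covariance matrix.

**A Fixed Score.** Let $r=\lfloor\alpha'(B+1)\rfloor\ge1$, and let $R(s)$ be the centred cube whose half-width is the $r$-th largest value of $\|\cdot\|_\infty$ in $s$. Suppose this score has a continuous law under $P^*$. Recycling never discards one of the $r$ largest scores seen so far. Thus $\widehat R=R_k$ is exactly the tolerance region of Wilks (1941) based on all $B+k$ draws. Its expected miscoverage is $r/(B+k+1)$, so recycling adds little conservatism when $k\ll B$. For arbitrary procedures we make no claim about the size of $\widehat R$.

**A Learned Score.** Now use the score $\max_j g_j(|x_j|;w)$, where the maps $g_j$ are fitted symmetrically to $B+1$ points $w$. Examples are estimated scales and the pre-pivoting maps of Beran (1988). The p-value of a point of $w$ is the fraction of the $B+1$ scores that are at least as large as its own. For full conformal prediction, recycling takes the following form.

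1. Generate a working sample of $B$ draws.
2. Add a new draw and compute the $B+1$ p-values. Discard the new point if its p-value exceeds $\alpha'$. Otherwise discard a uniformly chosen point whose p-value exceeds $\alpha'$. Do this $k$ times.
3. Report a hyper-rectangle containing the full conformal sets of the working samples obtained in Step 2.

For the example of Section 1, the sufficient budgets are as follows.

| Method | Draws |
|---|---|
| Independent runs, condition (2) | 9,118,000 |
| Independent runs, sharp bound (4), with 21 calls | 42,000 |
| Theorem 1(c), with $m=22$ and fewer than 24 calls on average | at most 2,485 |
| Theorem 1(a) | 2,419 |

The last line has $k=419$. By Theorem 2, no $k\le190$ works for all $B$ and all procedures.

If $P^*$ is within $\varepsilon_n$ of the sampling law uniformly over hyper-rectangles, the reported region has measure at least $1-\alpha-\varepsilon_n$ under that law, with probability at least $1-\delta$. Like the theorem it improves, Theorem 1 concerns content. Passing to frequentist coverage also requires control of the dependence between the region and $\bar Z$, which we do not study.

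## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *arXiv:2304.09167*.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.*, 49(1):486–507.

Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, pages 408–416.

Beran, R. (1988). Balanced simultaneous confidence sets. *J. Amer. Statist. Assoc.*, 83(403):679–686.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Statist.*, 17(2):2044–2066.

Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory*, 50(9):2050–2057.

Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. *arXiv:2401.09379*.

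Gillman, D. (1998). A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*, 27(4):1203–1220.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 14(4):1453–1462.

Impagliazzo, R. and Zuckerman, D. (1989). How to recycle random bits. In *FOCS*, pages 248–253.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary manuscript, University of Pennsylvania.

Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *arXiv:2311.04295*.

Littlestone, N. (1989). From on-line to batch learning. In *COLT*, pages 269–284.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

Vovk, V. (2002). On-line confidence machines are well-calibrated. In *FOCS*, pages 187–196.

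Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12(1):91–96.

# APPENDIX

## A Proof of Theorem 1

Write $y=(s,u)$, $Y_t=(S_t,U_t)$ and $c(y)=P^*(R(y))$. Let $\nu$ be the law of $Y_0$, and let $E_t$ be the indicator of a miss at step $t$. For measurable $f\ge0$, define

$$F(w)=\mathbb E\big[f(w_{\pi(1:B)},U)\,\mathbb 1\{w_{\pi(B+1)}\in R(w_{\pi(1:B)},U)\}\big].$$

Step 2 is rejection sampling. When it is applied to $w$, the mean of $f$ at its output is $F(w)/(1-a(w))$. Hence $\mathbb E[\mathbb 1\{E_t=e\}f(Y_t)\mid\text{past}]=K_ef(Y_{t-1})$, where

$$K_0f(y)=c(y)f(y),\qquad K_1f(y)=\int\mathbb 1\{x\notin R(y)\}\frac{F(s,x)}{1-a(s,x)}\,dP^*(x).$$

Set $b_0=1-\alpha'$ and $b_1=\alpha'$. We claim that

$$\int K_ef\,d\nu\le b_e\int\frac{cf}{1-\alpha'}\,d\nu,\qquad e\in\{0,1\}. \tag{9}$$

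For $e=0$ this is an identity. For $e=1$, let $W$ consist of $B+1$ independent draws. The functions $F$ and $a$ are symmetric and $W$ is exchangeable, so averaging over permutations gives

$$\int K_1f\,d\nu=\mathbb E\Big[\frac{a(W)}{1-a(W)}F(W)\Big]\le\frac{\alpha'}{1-\alpha'}\,\mathbb EF(W)=\frac{\alpha'}{1-\alpha'}\int cf\,d\nu.$$

Now let $g\ge0$ be bounded with $cg\le1-\alpha'$. By (9), $\int K_e(gf)\,d\nu\le b_e\int f\,d\nu$ for all $f\ge0$. Applying this $\ell$ times, outermost operator first, gives for each $e\in\{0,1\}^\ell$

$$\begin{aligned}\mathbb E\Big[\mathbb 1\{E_{1:\ell}=e\}f(Y_\ell)\prod_{t=1}^\ell g(Y_t)\Big]&=\int K_{e_1}\big(gK_{e_2}(\cdots gK_{e_\ell}(gf))\big)\,d\nu\\&\le b_{e_1}\cdots b_{e_\ell}\int f\,d\nu.\end{aligned} \tag{10}$$

*Part (a).* Let $H=\{c<1-\alpha\}$. Since $\int(1-c)\,d\nu=\mathbb Ea(W)\le\alpha'$, we have $\nu(H)\le\alpha'/\alpha$. Taking $g=\mathbb 1_H/\rho$ and $f=\mathbb 1_H$ in (10) gives

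$$\mathbb P(E_{1:\ell}=e,\ Y_1,\dots,Y_\ell\in H)\le\frac{\alpha'}{\alpha}\rho^\ell\, b_{e_1}\cdots b_{e_\ell}. \tag{11}$$

Summing over $e\in\{0,1\}^k$ proves (5).

*Part (b).* Take $f=1$ and $g=\min\{C,(1-\alpha')/c\}$ in (10), sum over $e\in\{0,1\}^k$, and let $C\uparrow\infty$. This proves the bound on the expectation. By Markov's inequality and the inequality of arithmetic and geometric means, with probability at least $1-\delta$,

$$\frac1k\sum_{t=1}^kc(Y_t)\ge(1-\alpha')\delta^{1/k}\ge1-\alpha'-\frac{\log(1/\delta)}k.$$

A point outside $V_j$ lies outside at least $k-j$ of the sets. Thus $(k-j)\{1-P^*(V_j)\}\le\sum_t\{1-c(Y_t)\}$, which gives (6).

*Part (c).* Sum (11) over the patterns $e$ at which the algorithm stops. The sum of the right-hand sides is $(\alpha'/\alpha)\mathbb E\rho^{\min(k,\tau)}$, where $\tau$ is the time of the $m$-th success in independent Bernoulli$(\alpha')$ trials. Moreover,

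$$\mathbb E\rho^{\min(k,\tau)}\le\rho^k+\Big(\frac{\alpha'\rho}{1-(1-\alpha')\rho}\Big)^m=\rho^k+e^{-\gamma m}.$$

There is one initial call, and each of at most $m$ misses costs at most $1/(1-\alpha')$ calls in conditional expectation. □

## B Proof of Theorem 2

The construction uses many independent rare events, in the manner of the tribes function of Ben-Or and Linial (1985). Set

$$\eta=\frac1{1/\alpha'+k+1},\qquad v=\rho(1-\eta),\qquad\lambda=\frac{0.9\,v\eta}{1-v},\qquad M=\lfloor\lambda v^{-B}\rfloor.$$

Choose $q$ strictly between $(1-\alpha')/(1-0.9\eta)$ and $(1-\alpha')/(1-\eta)$. Then $q<1$ because $\eta<\alpha'$, and $qv<1-\alpha$. Take $p=M+1$, with coordinates $0,\dots,M$. After applying the normal distribution function to each coordinate, we may take $P^*$ uniform on $(0,1)^p$.

**The procedure.** For a sample $s$ of any size, define the following sets.

- $A(s)$ consists of the coordinates $\ell\ge1$ in which no point exceeds $v$.
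- $I(s)$ consists of the indices of points that are alone in exceeding $v$ in some coordinate $\ell\ge1$.
- $J(s)$ consists of $I(s)$ and the indices of points whose coordinate $0$ exceeds $q$.

For $s$ of size $B$, let

$$R(s)=\{x:\ x_0\le q,\ x_\ell\le v\text{ for all }\ell\in A(s)\}\quad\text{if }|J(s)|\le\alpha'(B+1)-1, \tag{12}$$

and let $R(s)$ be the whole space otherwise.

**Validity.** Let $w$ have size $B+1$, write $w_{-i}$ for $w$ without its $i$-th point, and suppose $w_i\notin R(w_{-i})$. Then $i\in J(w)$. Also $J(w)\setminus\{i\}\subseteq J(w_{-i})$, so $|J(w)|\le\alpha'(B+1)$. Thus at most $\alpha'(B+1)$ indices are uncovered, which is (3).

**All subsamples use (12).** Choose $\varepsilon>0$ with $q(1-0.9\eta-\varepsilon)-\varepsilon>1-\alpha'$. For a fixed subsample $S$, the size of $I(S)$ is at most the number of coordinates $\ell\ge1$ with exactly one exceedance. That number is binomial with mean

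$$MB(1-v)v^{B-1}\le0.9\eta B.$$

By Chernoff's bound, $|I(S)|\le(0.9\eta+\varepsilon)B$ outside an event of probability exponentially small in $B$. Given coordinates $1,\dots,M$, the variable $B-|J(S)|$ has the law $\mathrm{Bin}(B-|I(S)|,q)$. By Hoeffding's inequality,

$$B-|J(S)|\ge\{q(1-0.9\eta-\varepsilon)-\varepsilon\}B$$

outside another exponentially small event. For large $B$ this implies the condition in (12). There are at most $(B+k)^k$ subsamples, so with probability tending to one the condition holds for all of them.

**A common excluded set.** With probability $1-(1-v^{B+k})^M\to1-e^{-\lambda v^k}$, there is a coordinate $\ell\ge1$ in which none of the $B+k$ draws exceeds $v$. If this happens and all subsamples use (12), every output lies in $\{x:x_0\le q,\ x_\ell\le v\}$. This hyper-rectangle has content $qv<1-\alpha$.

Write the quantity (7) as $D/4$, and note that $D<1$. We have $1-\rho+\rho\alpha'=\alpha$. Also $(1-\eta)^{k+1}\ge1/e$, because $\eta\le1/(k+2)$. Therefore

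$$\lambda v^k=\frac{0.9\,\rho^{k+1}(1-\eta)^{k+1}}{(1-\rho)/\eta+\rho}=0.9(1-\eta)^{k+1}D\ge0.33D.$$

Finally, $1-e^{-0.33D}\ge0.33D(1-0.165)>D/4$. The strict inequality absorbs the terms that vanish as $B\to\infty$. □

## C Proof of Theorem 3

*Part (a).* Reusing randomness along a Markov chain is the idea of Impagliazzo and Zuckerman (1989), and bounding exponential moments by an operator norm follows Gillman (1998). Here (3) takes the place of a spectral gap.

Keep $\nu$ and $c$ from Appendix A, and let $\mu$ be the law of $B+1$ independent draws. For $z>1$, define $g>0$ and an operator $G$ by

$$g^2=\exp\{(1-c)(1-1/z)-\alpha'(z-1)\},\qquad Gf(w)=\mathbb E[(gf)(w_{\pi(1:B)},U)].$$

Let $\zeta$ equal $z$ if $w_{\pi(B+1)}\notin R(w_{\pi(1:B)},U)$, and $1$ otherwise. By (3), $\mathbb E\zeta\le e^{\alpha'(z-1)}$ for every $w$. By the Cauchy–Schwarz inequality,

$$(Gf(w))^2\le\mathbb E[\zeta]\;\mathbb E[(gf)^2(w_{\pi(1:B)},U)/\zeta].$$

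Integrating over $w$ gives

$$\int(Gf)^2d\mu\le e^{\alpha'(z-1)}\int g^2f^2\{1-(1-c)(1-1/z)\}\,d\nu\le\int f^2d\nu.$$

So $G$ is a contraction from $L^2(\nu)$ to the symmetric functions in $L^2(\mu)$. By exchangeability, its adjoint is $G^*h(s,u)=g(s,u)\int h(s,x)\,dP^*(x)$. Thus $GG^*$ is the transition operator of one step of blind replacement, weighted by $g^2$. If $Y_t$ denotes the sample and seed of run $t$, then

$$\mathbb E\prod_{t=1}^kg^2(Y_t)=\langle1,(GG^*)^k1\rangle\le1.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\frac1k\sum_{t=1}^k\{1-c(Y_t)\}\le\alpha'z+\frac z{z-1}\cdot\frac{\log(1/\delta)}k.$$

The choice $z=1+\sqrt{\log(1/\delta)/(k\alpha')}$ proves (a).

*Part (b).* Again take $P^*$ uniform on $(0,1)^p$. Fix $\beta\in(\alpha,1)$, and set $N=B+k$, $r=\lfloor\alpha'(B+1)\rfloor$ and

$$\kappa=\log\frac{\beta(1-\alpha')}{\alpha'(1-\beta)},\qquad\varphi=\kappa\sqrt{\tfrac12k\log m}+\frac{k\kappa^2}8.$$

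Let $F_d$ be the distribution function of $\mathrm{Bin}(d,\beta)$. Put $Q=F_N(r)e^{\kappa k\alpha'+\varphi}$ and $p=\lfloor1/Q\rfloor$. Since $\alpha'<\beta$, we have $Q\to0$ as $B\to\infty$.

**The procedure.** Let $n_\ell(s)$ count the points of $s$ exceeding $1-\beta$ in coordinate $\ell$. If some $\ell$ has $n_\ell(s)\le r-1$ and all other counts are at least $r+1$, output $\{x:x_\ell\le1-\beta\}$. Otherwise output the whole space.

If $w_i\notin R(w_{-i})$, then $w$ has exactly one coordinate with count at most $r$, and $w_i$ exceeds $1-\beta$ there. At most $r$ indices are therefore uncovered, so (3) holds.

**One coordinate.** Condition on the choice of subsamples, and let $O_j$ be the set of $k$ indices omitted by subsample $j$. Let $\xi_1,\dots,\xi_N$ be the exceedance indicators in one coordinate. Put $O=\bigcup_jO_j$ and $H_j=\sum_{i\in O_j}\xi_i$. The probability that all $m$ counts are at most $r-1$, and the probability that some count is at most $r$, are respectively

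$$q_1=\mathbb P\Big(\sum_i\xi_i\le r-1+\min_jH_j\Big),\qquad q_2=\mathbb P\Big(\sum_i\xi_i\le r+\max_jH_j\Big).$$

Let $d=N-|O|$. The ratio of the $\mathrm{Bin}(d,\beta)$ masses at $i-1$ and $i$ is $i(1-\beta)/\{(d-i+1)\beta\}$. It increases with $i$ and tends to $e^{-\kappa}<1$ for $i=r+O(1)$. Dominated convergence then gives $F_d(r+h)/F_d(r)\to e^{\kappa h}$ for each fixed integer $h$.

Now let $h$ be an integer-valued function of $(\xi_i)_{i\in O}$ with $|h|\le k$. Conditioning on these indicators, and dividing by the case $h=0$, gives

$$\frac{\mathbb P(\sum_i\xi_i\le r+h)}{F_N(r)}=(1+o(1))\frac{\mathbb E\,e^{\kappa(h-\sum_{i\in O}\xi_i)}}{\mathbb E\,e^{-\kappa\sum_{i\in O}\xi_i}}=(1+o(1))\,\mathbb E'e^{\kappa h}. \tag{13}$$

Under $\mathbb E'$ the indicators are independent Bernoulli$(\alpha')$. The error is uniform over choices of subsamples, since $|O|\le km$ leaves finitely many configurations up to relabelling.

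Put $D_j=H_j-k\alpha'$ and $\sigma=\kappa+\sqrt{8(\log m)/k}$. Jensen's inequality and Hoeffding's lemma give, for either sign,

$$\mathbb E'e^{\kappa\max_j(\pm D_j)}\le\big(me^{k\sigma^2/8}\big)^{\kappa/\sigma}\le e^\varphi.$$

By Jensen's inequality again, $\mathbb E'e^{\kappa\min_jD_j}\ge e^{-\varphi}$. Hence (13) yields

$$q_1\ge(1-o(1))\,Qe^{-\kappa-2\varphi},\qquad q_2\le(1+o(1))\,Q.$$

**Conclusion.** The coordinates are independent. So all $m$ runs return the same half-space, of content $1-\beta<1-\alpha$, with probability

$$p\,q_1(1-q_2)^{p-1}\ge e^{-1-\kappa-2\varphi}-o(1).$$

As $\beta\downarrow\alpha$, the quantity $\kappa+2\varphi$ tends to $\gamma+\gamma\sqrt{2k\log m}+k\gamma^2/4$. Since $1/e>1/3$, choosing $\beta$ close to $\alpha$ and then $B$ large proves (b). □
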